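# Diffusion LMS with Local Linear Equality Constraints over a Finite Real Alphabet: Worst-Case Performance and Transcendence Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multitask diffusion LMS over networks whose agents are coupled by local linear equality constraints, and we ask how its accuracy depends on the arithmetic nature of the constraint coefficients. The coefficients belong to $\{0,\pm1,\pm2,\pm\theta_1,\ldots,\pm\theta_s\}$, where the gains $\theta_l$ are arbitrary fixed reals. The constraints are linearly independent, local dimensions and degrees are bounded, and the data are independent with uniformly bounded moments and uniformly positive covariances. For small step-sizes $\mu$, we determine two worst-case quantities over all such networks, up to constant factors. The squared bias per agent under a white perturbation of the model is of order $1/\tau(\mu)$. Under a perfect model, the gap in mean-square deviation to the corresponding centralized solution is of order $\mu/\tau(\mu)$. Here $\tau(\mu)$ is, roughly, the least size of an integer polynomial that takes a nonzero value below $\mu$ at the gains. The order $1/\tau(\mu)$ is $1/\log(1/\mu)$ exactly when all gains are algebraic, is $(\log(1/\mu))^{-1/(s+1)}$ for almost all gains, and can decay arbitrarily slowly. The analysis rests on matching upper and lower bounds for the number of small nonzero singular values of sparse matrices over such an alphabet.

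## I. Introduction

Single-task diffusion strategies let a network estimate a common parameter vector from streaming data. For small step-sizes, they match the steady-state accuracy of a fusion center [2].

Multitask strategies address networks whose agents seek different but related vectors. Nassif, Richard, Ferrari and Sayed [1] considered relations of the form

$$\sum_{\ell\in\mathcal I_p}D_{p\ell}\,w_\ell+b_p=0,\qquad p=1,\ldots,P,\tag{1}$$

where each $\mathcal I_p$ is a set of neighboring agents. In their algorithm, an agent takes an LMS step, projects onto each of its constraints, and averages the projections. Their experiments show a squared bias of order $\mu^2$ and an accuracy close to the centralized one. For a fixed network with subspace constraints, first-order agreement with the centralized solution was later proved in [3], and a bias-corrected strategy was proposed in [4]. Error bounds for a fixed network depend on the spectrum of the combination matrix. This dependence is studied for single-task problems in [5]–[7].

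The experiments of [1] use small integer coefficients first, and randomly perturbed real coefficients afterwards. This suggests a question: *does the arithmetic nature of the coefficients affect the accuracy that can be guaranteed?* We study it for networks of any size that are assembled from finitely many types of components, so that the coefficients come from a fixed finite set.

As an illustration, consider a flow network in which some links multiply their flow by a gain $\theta$. Links and junctions can be arranged so that the conservation laws imply $Q(\theta)w_1=0$ for an integer polynomial $Q$. A fusion center concludes that $w_1=0$ whenever $Q(\theta)\neq0$. The distributed algorithm barely enforces this conclusion when $Q(\theta)^2\ll\mu$. We shall show that small values of integer polynomials determine the worst-case order of the error, for every choice of the gains.

The problem reduces to counting the singular values of a sparse matrix that lie in $(0,\varepsilon]$. The closest results come from the theory of $L^2$-invariants. For bounded integer entries, Lück's determinant argument [8] bounds their proportion by $O(1/\log(1/\varepsilon))$, and it extends to fixed algebraic entries [9]. Grabowski [10] showed that this is nearly sharp even for a single group ring element. Much less is known for transcendental entries. Thom [11] treated integer operators shifted by a scalar, and stated a modulus of continuity of order $(\log(1/\varepsilon))^{-1/2}$ for the continuous part of their spectral distribution. The lack of a quantitative bound for general real coefficients is noted in [10, Remark 4(iv)]. Jaikin-Zapirain [12] proved the qualitative approximation theorem for sofic groups with arbitrary complex coefficients, without a rate. Theorem 2 below gives the sharp rate for sparse matrices. Its new content is the transcendental case.

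Our upper bound is a counting argument. It uses finite sets that are almost invariant under multiplication by the gains, as in real interference alignment [13], together with a discrete analogue of the small-ball estimate of [14]. Entropy has also been used to control $L^2$-Betti numbers in [15]. Our lower bound imposes many copies of one polynomial relation at a low cost per copy. It is inspired by Clifford-algebra factorizations of polynomials [16] and by amortized computation [17].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\preceq$ for the positive semidefinite order. For a polynomial $Q$, $\deg Q$ is its total degree and $\|Q\|_1$ is the sum of the absolute values of its coefficients. The symbol $\log$ refers to base 2. The relations $x\lesssim y$ and $x=O(y)$ hide a constant factor, and $x\asymp y$ means $x\lesssim y\lesssim x$. Unless stated otherwise, constants depend only on the parameters $\theta$ and $\beta$ introduced below.

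## II. Problem Formulation and Main Result

### A. Problem formulation and assumptions

Each agent $k=1,\ldots,N$ observes

$$d_k(i)=x_k^\top(i)w_k^o+z_k(i),\qquad w_k^o\in\mathbb R^{M_k}.$$

We stack the constraints (1) as $\mathcal Dw+b=0$ and call their solution set $\Omega$. Constraint $p$ has $L_p$ rows, and $\mathcal D_p$ is the corresponding block row of $\mathcal D$. Agent $k$ takes part in $j_k$ constraints. Agents that share a constraint are neighbors.

Fix $s\ge0$, a vector $\theta\in\mathbb R^s$, and an integer $\beta\ge3$. Let

$$\mathbb A\triangleq\{0,\pm1,\pm2,\pm\theta_1,\ldots,\pm\theta_s\}.$$

**Assumption 1** (Constraints). The matrix $\mathcal D$ has full row rank and entries in $\mathbb A$. All the numbers $M_k$, $j_k$, $L_p$ and $|\mathcal I_p|$ lie between $1$ and $\beta$.

**Assumption 2** (Data). The regressors $x_k(i)$ and noises $z_k(i)$ are zero-mean and mutually independent over all $k$ and $i$, with laws that do not depend on $i$. They satisfy

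$$R_{x,k}\triangleq\mathbb E\,x_k(i)x_k^\top(i)\succeq\beta^{-1}I,\qquad \mathbb E\|x_k(i)\|^4\le\beta^2,\qquad\sigma_{z,k}^2\triangleq\mathbb E\,z_k^2(i)\le\beta .$$

Let $\mathcal R_x\triangleq\mathrm{diag}\{R_{x,k}\}$. The minimizer over $\Omega$ of the sum of the mean-square errors is $w^\star=w^o-w^\delta$, where

$$w^\delta=\mathcal R_x^{-1}\mathcal D^\top(\mathcal D\mathcal R_x^{-1}\mathcal D^\top)^{-1}(\mathcal Dw^o+b).\tag{2}$$

### B. Distributed and centralized solutions

Let $\mathcal J\triangleq\mathrm{diag}\{j_kI_{M_k}\}$ and $\mathcal W\triangleq\mathrm{diag}\{(\mathcal D_p\mathcal D_p^\top)^{-1}\}$. With the uniform weights used in [1], the distributed algorithm is

$$\psi_k(i+1)=w_k(i)+\frac{\mu}{j_k}\,x_k(i)\big[d_k(i)-x_k^\top(i)w_k(i)\big],\tag{3a}$$

$$w(i+1)=\psi(i+1)-\mathcal J^{-1}\mathcal D^\top\mathcal W\big[\mathcal D\psi(i+1)+b\big],\tag{3b}$$

with a deterministic initial condition. In (3b), agent $k$ averages its $j_k$ local projections.

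The centralized solution keeps (3a) and replaces (3b) by the exact projection onto $\Omega$ in the norm $(w^\top\mathcal Jw)^{1/2}$. This is the result of repeating (3b) indefinitely after each sample. When all $j_k$ equal $j$, it is the constrained LMS algorithm [18] with step-size $\mu/j$.

### C. Worst-case performance

We use the two scenarios of [1]. In the *perfect model*, $w^o\in\Omega$. We then set

$$\mathrm{MSD}\triangleq\lim_{i\to\infty}\frac1N\,\mathbb E\|w^o-w(i)\|^2,\qquad \mathrm{Gap}(\mu)\triangleq|\mathrm{MSD}-\mathrm{MSD}^c|,$$

where the superscript $c$ refers to the centralized solution.

In the *perturbed model*, $w^o=\bar w+u$ with $\bar w\in\Omega$. The vector $u$ is drawn once, independently of the regressors and noises, with zero mean and covariance $\sigma^2I$. We then set

$$\mathrm{Bias}(\mu)\triangleq\frac1{N\sigma^2}\,\mathbb E_u\Big\|\lim_{i\to\infty}\mathbb E\big[w^\star-w(i)\,\big|\,u\big]\Big\|^2 .$$

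For $0<\varepsilon<1$, let $\tau(\varepsilon)$ be the least integer $n\ge1$ for which some $Q\in\mathbb Z[\xi_1,\ldots,\xi_s]$ satisfies

$$\deg Q\le n,\qquad\|Q\|_1\le2^n,\qquad0<|Q(\theta)|\le2^n\varepsilon.\tag{4}$$

Lower bounds on $\tau$ are measures of transcendence or algebraic independence. The gains need not be algebraically independent, however. The function $\tau$ is nonincreasing. It tends to infinity as $\varepsilon\to0$, because each $n$ allows only finitely many polynomials. Taking $Q=1$, and taking products of polynomials, gives

$$\tau(\varepsilon)\le\lceil\log(1/\varepsilon)\rceil,\qquad\tau(\varepsilon\varepsilon')\le\tau(\varepsilon)+\tau(\varepsilon').\tag{5}$$

**Theorem 1.** *For every $\theta\in\mathbb R^s$, every $\beta\ge3$ and all $0<\mu\le\beta^{-4}$,*

$$\boxed{\ \sup\mathrm{Bias}(\mu)\asymp\frac1{\tau(\mu)},\qquad\sup\mathrm{Gap}(\mu)\asymp\frac{\mu}{\tau(\mu)}\ }$$

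*where the suprema run over all $N$ and all networks and data satisfying Assumptions 1 and 2. Both lower bounds hold on one network, which depends on $\theta$ and $\mu$. It has scalar tasks, standard Gaussian data, $j_k\le3$, $|\mathcal I_p|\le3$, and $2^{O(\tau(\mu))}$ agents.*

Section III expresses both quantities through the spectrum of the constraints. Section IV estimates this spectrum and completes the proof. Section V evaluates $\tau$ for particular gains.

## III. Performance Analysis

### A. Network error vector recursion

Define

$$\mathcal L\triangleq\mathcal J^{-1/2}\mathcal D^\top\mathcal W\mathcal D\mathcal J^{-1/2},\qquad\mathcal T\triangleq I-\mathcal L .$$

The matrix $\mathcal D^\top\mathcal W\mathcal D$ is a sum of orthogonal projectors, the $p$-th of which acts only on the agents in $\mathcal I_p$. Hence

$$w^\top\mathcal D^\top\mathcal W\mathcal Dw\le\sum_p\sum_{k\in\mathcal I_p}\|w_k\|^2=w^\top\mathcal Jw,$$

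and $0\preceq\mathcal L\preceq I$. Let $\Pi$ be the orthogonal projector onto $\ker\mathcal L$. Let $\lambda_1\ge\cdots\ge\lambda_r>0$ be the nonzero eigenvalues of $\mathcal L$, with orthonormal eigenvectors $e_1,\ldots,e_r$. Here $r=\operatorname{rank}\mathcal D\le\beta N$.

Let $\mathcal R_x(i)\triangleq\mathrm{diag}\{x_k(i)x_k^\top(i)\}$ and $\mathcal R(i)\triangleq\mathcal J^{-1}\mathcal R_x(i)$. Since $w^\star\in\Omega$, the scaled error $v(i)\triangleq\mathcal J^{1/2}(w^\star-w(i))$ obeys

$$\boxed{\ v(i+1)=\mathcal T\big[(I-\mu\mathcal R(i))\,v(i)-\mu g(i)\big]\ }\tag{6}$$

where

$$g(i)\triangleq\mathcal J^{-1/2}\big(\mathcal R_x(i)w^\delta+\mathrm{col}\{x_k(i)z_k(i)\}\big).$$

The centralized error obeys (6) with $\Pi$ in place of $\mathcal T$.

Put $\mathcal R\triangleq\mathbb E\mathcal R(i)$, $\mathcal G\triangleq I-\mu\mathcal R$ and $\alpha\triangleq\beta^{-2}$. The assumptions give $\alpha I\preceq\mathcal R\preceq\beta I$ and $\mathbb E\mathcal R(i)^2\preceq\beta^2I$. For $\mu\le\beta^{-4}$, it follows that

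$$\|\mathcal G\|\le1-\alpha\mu,\qquad\mathbb E(I-\mu\mathcal R(i))^2\preceq(1-\alpha\mu)I.\tag{7}$$

### B. Mean behavior analysis

Consider the perturbed model. By (6) and (7), the conditional mean of $v(i)$ converges to $-\mu\mathcal Z\mathcal T\bar g$, where

$$\mathcal Z\triangleq(I-\mathcal T\mathcal G)^{-1},\qquad\|\mathcal Z\|\le(\alpha\mu)^{-1},\qquad\bar g\triangleq\mathcal J^{-1/2}\mathcal R_xw^\delta .$$

The columns of $\mathcal V\triangleq[e_1,\ldots,e_r]$ span the range of $\mathcal J^{-1/2}\mathcal D^\top$. Thus (2) becomes

$$\bar g=\mathcal V(\mathcal V^\top\mathcal R^{-1}\mathcal V)^{-1}\mathcal V^\top\mathcal J^{1/2}u .$$

In particular $\Pi\bar g=0$, so the centralized solution is unbiased. The eigenvalues of $(\mathcal V^\top\mathcal R^{-1}\mathcal V)^{-1}$ lie in $[\alpha,\beta]$, and $I\preceq\mathcal J\preceq\beta I$. Therefore

$$\alpha^2\sigma^2\,\mathcal V\mathcal V^\top\preceq\mathbb E_u\,\bar g\bar g^\top\preceq\beta^3\sigma^2\,\mathcal V\mathcal V^\top .\tag{8}$$

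We next estimate $\|\mathcal Ze_m\|$. Since $I-\mathcal T\mathcal G=\mathcal L+\mu\mathcal T\mathcal R$, we have

$$\lambda_m\mathcal Ze_m=e_m-\mu\mathcal Z\mathcal T\mathcal Re_m,\qquad1=e_m^\top(\mathcal L+\mu\mathcal T\mathcal R)\mathcal Ze_m .$$

The first identity gives $\lambda_m\|\mathcal Ze_m\|\le1+\beta/\alpha$. The second gives $1\le(\lambda_m+\beta\mu)\|\mathcal Ze_m\|$. Together with the bound on $\|\mathcal Z\|$, they show that $\|\mathcal Ze_m\|\asymp1/(\mu+\lambda_m)$. Using (8), we obtain

$$\mathrm{Bias}(\mu)\asymp\frac1N\sum_{m=1}^r\left(\frac{(1-\lambda_m)\,\mu}{\mu+\lambda_m}\right)^2.\tag{9}$$

### C. Mean-square-error behavior analysis

Consider the perfect model, where $w^\delta=0$. Let

$$\mathcal S\triangleq\mathbb E\,g(i)g^\top(i)=\mathcal J^{-1}\mathrm{diag}\{\sigma_{z,k}^2R_{x,k}\},\qquad\|\mathcal S\|\le\beta^2 .$$

The linear map $X\mapsto\mathcal T\,\mathbb E[(I-\mu\mathcal R(i))X(I-\mu\mathcal R(i))]\,\mathcal T$ preserves the order $\preceq$. By (7), it sends $I$ below $(1-\alpha\mu)I$. It therefore contracts the spectral norm of symmetric matrices by the factor $1-\alpha\mu$.

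The cross terms in the second moment of (6) vanish, because the noise is independent and zero-mean. Hence $\mathbb E\,v(i)v^\top(i)$ converges to a matrix $\Sigma$ with $\|\Sigma\|\lesssim\mu$. The same holds for the centralized limit $\Sigma^c$. These limits satisfy

$$\Sigma=\mathcal T(\mathcal G\Sigma\mathcal G+\mu^2\mathcal S+\mathcal K)\mathcal T,\qquad\Sigma^c=\Pi(\mathcal G\Sigma^c\mathcal G+\mu^2\mathcal S+\mathcal K^c)\Pi .\tag{10}$$

Here $\mathcal K\triangleq\mu^2\,\mathbb E[(\mathcal R(i)-\mathcal R)\Sigma(\mathcal R(i)-\mathcal R)]$, and $\mathcal K^c$ is defined likewise from $\Sigma^c$. Both are positive semidefinite with norm $O(\mu^3)$.

We have $\mathrm{MSD}=\operatorname{tr}(\mathcal J^{-1}\Sigma)/N$. Comparing the two equations in (10) gives (see Appendix A)

$$\mathrm{Gap}(\mu)\lesssim\frac\mu N\sum_{m=1}^r\frac{\mu}{\mu+\lambda_m}+\mu^2 .\tag{11}$$

For scalar standard Gaussian regressors and noises, and $j_k\le3$, we also have (see Appendix A)

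$$\mathrm{MSD}\gtrsim\frac\mu N\,\big|\{m:\lambda_m\le\mu\}\big| .\tag{12}$$

## IV. Small Singular Values of the Constraint Matrix

Expressions (9), (11) and (12) lead us to count small singular values.

**Theorem 2.** *Let $\theta\in\mathbb R^s$ and $0<\varepsilon<1$.*

*(a) A matrix of rank $r$ with entries in $\mathbb A$ and at most $\Delta$ nonzero entries per row has at most $Cr/\tau(\varepsilon)$ singular values in $(0,\varepsilon]$. The constant $C$ depends only on $\theta$ and $\Delta$.*

*(b) There is a nonsingular $N\times N$ matrix with entries in $\mathbb A$, and at most three nonzero entries in each row and column, that has at least $cN/\tau(\varepsilon)$ singular values in $(0,\varepsilon]$. Moreover $N\le2^{\tau(\varepsilon)/c}$. The constant $c>0$ depends only on $s$.*

### A. Upper bound

A nonsingular matrix is injective on every finite grid. If it has many small singular values, it maps the grid close to a subspace of large codimension, where few grid points are available. The following lemma, proved in Appendix B, quantifies the last statement.

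**Lemma 1.** *Let $U$ be a $\kappa\times r$ matrix with orthonormal rows. Let $Y\subset\mathbb R$ be a finite nonempty set whose points are at least $\rho>0$ apart. Then*

$$\big|\{y\in Y^r:\|Uy\|\le\rho\sqrt r\}\big|\le2^{11r}\,|Y|^{r-\kappa}.$$

We now choose the grids. For $n\ge1$, let $V_n$ be the set of values $Q(\theta)$, where $Q$ has degree less than $n$ in each variable and integer coefficients in $[-2^n,2^n]$. These sets increase with $n$. Put

$$h(n)\triangleq\log|V_n|\ge n,\qquad H_n\triangleq\max_{y\in V_n}|y|,\qquad a\triangleq\lceil\log(2\Delta)\rceil .$$

We need three properties.

*1) Near invariance.* A sum of at most $\Delta$ products of an element of $\mathbb A$ with an element of $V_n$ lies in $V_{n+a}$. Indeed, the degrees grow by at most one, and the coefficient bound by a factor of at most $2\Delta$.

*2) Doubling.* An integer in $[-2^{2n},2^{2n}]$ can be written as $c_0+2^nc_1$ with integers $|c_0|,|c_1|\le2^n$. Splitting each range of exponents in half as well, we can write any element of $V_{2n}$ as

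$$\sum_{f\in\{0,1\}^{s+1}}2^{nf_0}\theta_1^{nf_1}\cdots\theta_s^{nf_s}\,y_f,\qquad y_f\in V_n .$$

Hence

$$h(2n)\le2^{s+1}h(n).\tag{13}$$

*3) Separation.* The difference of two distinct elements of $V_n$ is a nonzero value $Q(\theta)$ with $\deg Q\le sn$ and $\|Q\|_1\le2^{n+1}n^s$. Also $H_n\le2^nn^s\max(1,|\theta_1|,\ldots,|\theta_s|)^{sn}$. Choose an integer $C_1\ge s+1$, depending only on $\theta$, such that the last two bounds are at most $2^{C_1n}$ for all $n\ge1$. If $|Q(\theta)|\le\varepsilon H_n$, then (4) gives $\tau(\varepsilon)\le C_1n$. Consequently,

$$C_1n<\tau(\varepsilon)\quad\Longrightarrow\quad\text{the points of }V_n\text{ are at least }\varepsilon H_n\text{ apart}.\tag{14}$$

Suppose that the matrix in part (a) has $\kappa\ge1$ singular values in $(0,\varepsilon]$. Choose a nonsingular $r\times r$ submatrix $B$. Deleting rows and columns does not increase any of the first $r$ singular values, so $B$ has at least $\kappa$ singular values in $(0,\varepsilon]$. Let the rows of $U$ be $\kappa$ corresponding left singular vectors. Then $\|UB\|\le\varepsilon$.

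Let $q\ge0$ be the largest integer with $2aqC_1<\tau(\varepsilon)$, so that $\tau(\varepsilon)\le2aC_1(q+1)$. If $q\le11$, the claim follows from $\kappa\le r$. Assume from now on that $q\ge12$.

Let $n\in\{qa,(q+1)a,\ldots,(2q-1)a\}$. By near invariance, $B$ maps $V_n^r$ injectively into $V_{n+a}^r$. Every image $y=Bx$ satisfies

$$\|Uy\|\le\varepsilon\|x\|\le\varepsilon H_{n+a}\sqrt r .$$

Since $n+a\le2qa$, property (14) allows us to apply Lemma 1 with $Y=V_{n+a}$ and $\rho=\varepsilon H_{n+a}$. This gives

$$r\,h(n)\le11r+(r-\kappa)\,h(n+a).$$

Using $h(n)\ge q$, we deduce

$$\Big(1-\frac{11}q\Big)h(n)\le\Big(1-\frac\kappa r\Big)h(n+a).$$

Multiplying these $q$ inequalities and applying (13) yields

$$\Big(1-\frac{11}q\Big)^q\le\Big(1-\frac\kappa r\Big)^q\,\frac{h(2qa)}{h(qa)}\le2^{s+1}\Big(1-\frac\kappa r\Big)^q .$$

We take $q$-th roots and use $2^{-x}\ge1-x$ for $x\ge0$. This gives

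$$\frac\kappa r\le\frac{s+12}q\le\frac{4aC_1(s+12)}{\tau(\varepsilon)},$$

which proves part (a). ∎

### B. Lower bound

Let $n=\tau(\varepsilon)$, and let $Q=\sum q_{a_1\ldots a_s}\xi_1^{a_1}\cdots\xi_s^{a_s}$ satisfy (4). This polynomial may have on the order of $n^s$ coefficients, each with on the order of $n$ bits. Imposing $Q(\theta)x=0$ term by term would then take about $n^{s+1}$ agents, which is too many. We shall impose

$$K\triangleq2^{s(n+1)}$$

copies of this relation with $O(nK)$ agents in total. In this subsection, constants depend only on $s$.

*1) A matrix identity.* For $0\le a\le n$, consider the Jordan–Wigner matrices [19]

$$\gamma_a\triangleq\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes a}\otimes\begin{bmatrix}0&1\\0&0\end{bmatrix}\otimes I_2^{\otimes(n-a)} .$$

Each row of $\gamma_a$ has at most one nonzero entry, equal to $\pm1$. These matrices satisfy

$$\gamma_a\gamma_b+\gamma_b\gamma_a=0,\qquad\gamma_a\gamma_b^\top+\gamma_b^\top\gamma_a=\delta_{ab}I .$$

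The matrix $\nu_a\triangleq\gamma_a^\top\gamma_a$ is diagonal with entries in $\{0,1\}$. The two relations give $\gamma_b\nu_a-\nu_a\gamma_b=\delta_{ab}\gamma_a$. With $X(\xi)\triangleq\sum_b\xi^b\gamma_b$ and $Y\triangleq\sum_b\gamma_b^\top$, we therefore have

$$X(\xi)\nu_a-\nu_aX(\xi)=\xi^a\gamma_a,\qquad Y\gamma_a+\gamma_aY=I.\tag{15}$$

View $\mathbb R^K$ as a tensor product of $s$ copies of $\mathbb R^{2^{n+1}}$. Let $X_l$ and $Y_l$ act as $X(\theta_l)$ and $Y$ on the $l$-th factor, and as the identity on the others. Define the linear maps

$$\Phi_l(F)\triangleq Y_l(X_lF-FX_l)+(X_lF-FX_l)Y_l,\qquad l=1,\ldots,s .$$

Applied to a Kronecker product, $\Phi_l$ changes only the $l$-th factor. By (15), it replaces a factor $\nu_a$ with $\theta_l^aI$. Hence the matrix

$$F_Q\triangleq\sum q_{a_1\ldots a_s}\,\nu_{a_1}\otimes\cdots\otimes\nu_{a_s}$$

satisfies

$$\boxed{\ \Phi_1\circ\cdots\circ\Phi_s(F_Q)=Q(\theta)\,I_K\ }\tag{16}$$

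The matrix $F_Q$ is diagonal, and its entries are integers of absolute value at most $\|Q\|_1\le2^n$. When $s=0$, we have $K=1$ and $F_Q$ is the constant $Q$.

*2) A short program.* A program starts from $K$ input registers. Each of its steps defines a new register $y$ from earlier registers $y',y''$ by one of the equations

$$y=y'+y'',\qquad y=\omega y'\quad(\omega\in\mathbb A),\qquad2y=y'.\tag{17}$$

Multiplying a vector by $F_Q$ takes $O(nK)$ steps, using the binary expansion of each diagonal entry. Each coordinate of $X_lx$ is a polynomial of degree at most $n$ in $\theta_l$, whose coefficients are zeros or signed coordinates of $x$. Horner's rule thus multiplies by $X_l$ in $O(nK)$ steps. The same count holds for $Y_l$.

A program of $t$ steps for a matrix $F$ therefore yields one of $4t+O(nK)$ steps for $\Phi_l(F)$. We apply this $s$ times, and then halve each coordinate $n$ times. By (16), the resulting program has $O(nK)$ steps and computes

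$$x\mapsto\eta x\quad\text{on }\mathbb R^K,\qquad\eta\triangleq2^{-n}Q(\theta),\qquad0<|\eta|\le\varepsilon .$$

*3) The constraints.* After each register, insert a chain of copies, one for each time the register is used as an operand or as an output. Assign each use to its own copy. This multiplies the number of registers by at most a constant, and every register is now used at most twice. Let $N=O(nK)$ be the number of registers.

Impose the $N-K$ defining equations (17), together with $K$ equations that set the outputs to zero. Their matrix $\mathcal D$ is square, has entries in $\mathbb A$, and has at most three nonzero entries in each row and column. Every row contains an entry of absolute value at least $1$.

The solutions of the defining equations form a $K$-dimensional subspace, parametrized by the input $x$. On this subspace,

$$\|\mathcal Dw\|=|\eta|\,\|x\|\le\varepsilon\|w\|,$$

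because $x$ is a subvector of $w$. By the min-max principle, $\mathcal D$ has at least $K$ singular values that do not exceed $\varepsilon$.

If $\mathcal Dw=0$, then $w$ lies in this subspace and $\eta x=0$, so $w=0$. Thus $\mathcal D$ is nonsingular. Since $K\gtrsim N/n$ and $N\le2^{O(n)}$, part (b) follows. ∎

### C. Proof of Theorem 1

Let $\varsigma_1\ge\cdots\ge\varsigma_r>0$ be the nonzero singular values of $\mathcal D$. The $\lambda_m$ are the squared nonzero singular values of $\mathcal W^{1/2}\mathcal D\mathcal J^{-1/2}$. Assumption 1 bounds $\|\mathcal D_p\|$ and $\|\mathcal J\|$ by constants, so $\lambda_m\gtrsim\varsigma_m^2$.

For the upper bounds, apply Theorem 2(a) with $\Delta=\beta^2$ and $\varepsilon=\mu^{1/4}$. By (5), $\tau(\mu)\le4\tau(\mu^{1/4})$. Hence $O(N/\tau(\mu))$ indices satisfy $\varsigma_m\le\mu^{1/4}$. Every other index has $\mu/\lambda_m\lesssim\sqrt\mu$. Since (5) also gives $\sqrt\mu\lesssim1/\tau(\mu)$, we find

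$$\frac1N\sum_{m=1}^r\frac\mu{\mu+\lambda_m}\lesssim\frac1{\tau(\mu)} .$$

Both upper bounds now follow from (9) and (11).

For the lower bounds, take the matrix of Section IV-B with $\varepsilon=\sqrt\mu$. Assign one scalar agent to each column and one constraint to each row. Set $b=0$ and use standard Gaussian data. Assumptions 1 and 2 then hold.

Here $\mathcal W\preceq I\preceq\mathcal J$, so $\lambda_m\le\varsigma_m^2$. At least $cN/\tau(\sqrt\mu)\ge cN/\tau(\mu)$ eigenvalues therefore lie in $(0,\mu]$. Each contributes at least $(1-\mu)^2/4$ to the sum in (9), which gives the lower bound on the bias. Finally, $\mathcal D$ is nonsingular, so $\Pi=0$ and $\mathrm{MSD}^c=0$. The lower bound on the gap follows from (12). ∎

The feasible set of this network is a single point, but that is not essential. One may add $N$ separate pairs of agents, each pair tied by $w_k=w_\ell$. The two algorithms coincide on these pairs. The feasible set then has dimension $N$, and the lower bounds change only by a factor of three.

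## V. Results for Particular Gains

Theorem 1 turns Diophantine estimates into performance estimates. The following consequences are derived in Appendix C.

**Corollary 1.** *In the setting of Theorem 1, let $\zeta(\mu)$ denote either $\sup\mathrm{Bias}(\mu)$ or $\mu^{-1}\sup\mathrm{Gap}(\mu)$.*

1. *For every $\theta$, $\zeta(\mu)\to0$ as $\mu\to0$. If $\mathbb Q(\theta)$ has transcendence degree $t$, then $\zeta(\mu)\gtrsim(\log(1/\mu))^{-1/(t+1)}$.*
2. *We have $\zeta(\mu)\asymp1/\log(1/\mu)$ if and only if all gains are algebraic.*
3. *For Lebesgue-almost every $\theta\in\mathbb R^s$,*
$$\zeta(\mu)\asymp(\log(1/\mu))^{-1/(s+1)} .$$
4. *For the single gain $\theta_1=\pi$,*
$$\frac1{\sqrt{\log(1/\mu)}}\lesssim\zeta(\mu)\lesssim\frac{\log\log(1/\mu)}{\sqrt{\log(1/\mu)}} .$$
5. *For every positive function $f$ with $f(\mu)\to0$ as $\mu\to0$, there is a single real gain for which $\limsup_{\mu\to0}\zeta(\mu)/f(\mu)=\infty$.*

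Suppose, for example, that $\mathrm{Bias}(\mu)\le\delta$ is required on all admissible networks, for a small $\delta$. With the integer coefficients used in [1], a step-size $2^{-\Theta(1/\delta)}$ is necessary and sufficient. If the alphabet instead contains $s$ gains drawn independently from a Gaussian law, this becomes $2^{-\Theta(1/\delta^{s+1})}$ almost surely, with constants that depend on the gains.

There is no conflict with the $\mu^2$ law observed in [1]. By (9), that law holds on each fixed network once $\mu\ll\lambda_r$. It does not hold uniformly over networks.

Theorem 2(a) also applies in the setting of [10]–[12]. Consider a matrix $A$ over the real group ring of a sofic group. Its finite approximations have boundedly many nonzero entries per row. These entries are subset sums of the coefficients of $A$, and we take $\theta$ to list those sums. The singular value distributions of the approximations converge weakly to the spectral measure of $|A|$. That measure therefore gives mass $O(1/\tau(\varepsilon))$ to $(0,\varepsilon)$, with a constant depending on $A$. Because the bound is uniform along the approximations, their normalized kernel dimensions converge to the mass at zero. This last conclusion is the approximation theorem of [12] for real coefficients.

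## VI. Conclusion and Perspectives

We determined the worst-case order of the bias of multitask diffusion LMS, and of its gap to the centralized solution, for bounded local constraints over a fixed finite real alphabet. Both are governed by how small an integer polynomial can be at the gains without vanishing. The results concern algorithm (3), and the extremal networks are built for the given gains and step-size. It remains to find the corresponding rates on restricted topologies, such as planar networks, and for other distributed strategies.

## Appendix A: Comparison of the Covariance Matrices

Apply the first equation in (10) to $e_m$. We have $\mathcal Te_m=(1-\lambda_m)e_m$, $\|\mathcal Ge_m-e_m\|\le\beta\mu$ and $\|\Sigma\|\lesssim\mu$. Since $\mathcal T$ and $\mathcal G$ are contractions,

$$\|\Sigma e_m\|\le(1-\lambda_m)\|\Sigma e_m\|+O(\mu^2).$$

Thus $\lambda_m\|\Sigma e_m\|\lesssim\mu^2$. We also have $\mu\|\Sigma e_m\|\lesssim\mu^2$, so $\|\Sigma e_m\|\lesssim\mu^2/(\mu+\lambda_m)$.

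Let $\mathcal E\triangleq\Sigma-\Pi\Sigma\Pi=\Sigma(I-\Pi)+(I-\Pi)\Sigma\Pi$. Since $I-\Pi=\sum_me_me_m^\top$,

$$\|\mathcal E\|_*\le2\sum_m\|\Sigma e_m\|\lesssim\mu\sum_m\frac\mu{\mu+\lambda_m}.\tag{18}$$

Let $\mathcal F\triangleq\Pi\Sigma\Pi-\Sigma^c$. Using $\Pi\mathcal T=\Pi$ and $\Pi\mathcal E\Pi=0$ in (10), we get

$$\mathcal F=\Pi\mathcal G\mathcal F\mathcal G\Pi+\Pi(\mathcal G\mathcal E\mathcal G-\mathcal E)\Pi+\Pi(\mathcal K-\mathcal K^c)\Pi .$$

The three terms have nuclear norms at most $(1-\alpha\mu)\|\mathcal F\|_*$, $2\beta\mu\|\mathcal E\|_*$ and $O(N\mu^3)$, respectively. Hence $\|\mathcal F\|_*\lesssim\|\mathcal E\|_*+N\mu^2$. Since $\mathrm{Gap}(\mu)\le\|\mathcal E+\mathcal F\|_*/N$, inequality (11) follows from (18).

Under the conditions of (12), $\mathcal S=\mathcal J^{-1}\succeq I/3$. Suppose that $\lambda_m\le\mu$, and write $e_m^\top\Sigma e_m=\mu y$. Then $\|\Sigma e_m\|^2\le\|\Sigma\|\,\mu y\lesssim\mu^2y$, and therefore

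$$e_m^\top\mathcal G\Sigma\mathcal Ge_m\ge\mu y-2\beta\mu\|\Sigma e_m\|\ge\mu y-O(\mu^2\sqrt y).$$

We have $\mathcal K\succeq0$ and $(1-\lambda_m)^{-2}\le1+3\mu$. Equation (10) thus gives

$$(1+3\mu)\,\mu y\ge\mu y-O(\mu^2\sqrt y)+\mu^2/3 .$$

It follows that $3y+O(\sqrt y)\ge1/3$, so $y\gtrsim1$. Summing over these indices and using $\mathrm{MSD}\ge\operatorname{tr}\Sigma/(3N)$ proves (12).

## Appendix B: Proof of Lemma 1

By scaling, we may take $\rho=1$. By the Cauchy–Binet formula, the squares of the $\kappa\times\kappa$ minors of $U$ sum to $\det(UU^\top)=1$. There are at most $2^r$ such minors. Hence some set $S$ of $\kappa$ columns satisfies $|\det U_S|\ge2^{-r/2}$.

Fix the coordinates of $y$ outside $S$, which can be done in $|Y|^{r-\kappa}$ ways. Center an open unit cube at each $y_S\in Y^\kappa$ for which $\|Uy\|\le\sqrt r$. These cubes are disjoint. The injective affine map $t\mapsto U_St+U_{S^c}y_{S^c}$ sends them to disjoint sets, each of volume at least $2^{-r/2}$. Since $\|U_S\|\le1$, the images lie in the ball of radius $\sqrt r+\sqrt\kappa/2\le\frac32\sqrt r$ centered at the origin.

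A ball of radius $R$ in $\mathbb R^\kappa$ has volume at most $e^{\pi R^2}$, because $\int e^{-\pi\|t\|^2}dt=1$. The number of cubes is therefore at most $2^{r/2}e^{9\pi r/4}\le2^{11r}$. ∎

## Appendix C: Proof of Corollary 1

By Theorem 1, $\zeta(\mu)\asymp1/\tau(\mu)$, and this tends to zero.

For item 1, choose $t$ algebraically independent gains. Consider the polynomials in these gains with degree less than $m$ in each variable and coefficients in $\{0,\ldots,2^m-1\}$. They take $2^{m^{t+1}}$ distinct values, all of absolute value $2^{O(m)}$. Two of these values differ by at most $2^{O(m)-m^{t+1}}$. Taking $m=\lceil(\log(1/\mu))^{1/(t+1)}\rceil$ gives $\tau(\mu)\lesssim m$.

For items 2–4, suppose that every nonzero value $Q(\theta)$ with $\deg Q\le n$ and $\|Q\|_1\le2^n$ satisfies $|Q(\theta)|\ge2^{-\varphi(n)}$. Then (4) implies

$$\log(1/\mu)\le\tau(\mu)+\varphi(\tau(\mu)).\tag{19}$$

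We use three known estimates.

- For algebraic gains, Liouville's inequality [20, Lemma 5] gives $\varphi(n)=O(n)$.
- For almost every $\theta\in\mathbb R^s$, there is $c(\theta)$ such that every nonzero integer polynomial satisfies $\ln|Q(\theta)|\ge-c(\theta)(\deg Q+\ln H(Q))^{s+1}$, where $H(Q)$ is the largest absolute value of a coefficient. This is due to Nesterenko [21] for $s=1$ and to Mikhailov [22] in general. It gives $\varphi(n)=O(n^{s+1})$.
- If $Q\in\mathbb Z[\xi]$ is nonzero, $\deg Q\le d$, $\|Q\|_1\le\Lambda$ and $\Lambda\ge3$, then $\ln|Q(\pi)|\ge-2\cdot10^6\,d(\ln\Lambda+d\ln d)(1+\ln d)$ [20, Theorem 2]. This gives $\varphi(n)=O(n^2\log^2(2n))$.

Substituting these estimates into (19), and using (5) in the third case, gives the upper bounds on $\zeta$. Item 1 supplies the lower bounds, and the "only if" part of item 2.

For item 5, let $\theta_1=\sum_{m\ge1}2^{-a_m}$, where the $a_m$ are strictly increasing positive integers. The integer polynomial

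$$Q_m(\xi)=2^{a_m}\Big(\xi-\sum_{l\le m}2^{-a_l}\Big)$$

has $\|Q_m\|_1\le2^{a_m+1}$. With $\mu_m\triangleq2^{-a_{m+1}}$, it satisfies $0<Q_m(\theta_1)\le2^{a_m+1}\mu_m$. Hence $\tau(\mu_m)\le a_m+1$. Choose $a_{m+1}$ inductively so large that $f(\mu_m)\le1/(m(a_m+1))$. Then $\zeta(\mu_m)\gtrsim m\,f(\mu_m)$ for all large $m$. ∎
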